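# Minimal Norm Subgradient Selector and the Oracle Complexity of Smooth Global Optimization on the Sphere, with an Application to Sparse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized subgradient defines a global minorant of a function, and a selector chooses one such subgradient at each point. We show that this choice can decide whether global minimization takes polynomially or exponentially many oracle calls. We use the Capra coupling on the unit sphere of $\mathbb R^n$. The objective is any function whose gradient, Hessian and $\alpha$-Hölder constant of the Hessian are bounded by $L$, for a fixed $\alpha\in\,]0,1]$. Given exact values of the function and of its minimal norm Capra-subgradient, a deterministic algorithm finds a global $\varepsilon$-minimizer, certified by a single cut, in $O\big(n(L/\varepsilon)^{2/\alpha}\log(2nL/\varepsilon)\big)$ calls. This is optimal among deterministic algorithms, up to the logarithm, when $\varepsilon/L$ is small and $n$ exceeds a polynomial in $L/\varepsilon$. Exponentially many calls can be necessary if the selector is only minimal up to a constant factor. The same holds for deterministic algorithms if the Hölder bound is dropped. For a smooth loss penalized by the pseudonorm $\ell_0$, the minimal norm selector of a smoothed objective gives a polynomial bound, whereas that of the objective itself does not. All bounds count oracle calls, not the cost of evaluating the selector.

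**Keywords** generalized convexity; Capra coupling; subgradient selector; oracle complexity; global optimization; pseudonorm $\ell_0$

## 1 Introduction

Generalized convexity attaches global minorants, or cuts, to functions that are not convex. One hopes that these cuts will guide global minimization as affine cuts do in Kelley's method [8]. The convergence theorems of Pallaschke and Rolewicz [16] and of Rubinov [18] support this hope, but they are qualitative.

Rakotomandimby, Chancelier, De Lara and Le Franc [17] observed that it matters which subgradient produces the cut. They introduced subgradient selectors. Using the Capra coupling of [4] and the formulas of [9], they proved that the selector of minimal norm gives a converging method for $\ell_0$ on suitable compact sets. There, minimality serves to keep the subgradients bounded. We ask what a selector can achieve beyond convergence: can it remove the exponential dependence on the dimension?

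Boundedness alone cannot. For smooth functions on the sphere, a packing argument bounds the number of cutting plane iterations by $(CL/\varepsilon)^{(n-1)/2}$. Some bounded selectors carry no more information than the gradient, so the exponential lower bounds of Nemirovsky and Yudin [13] apply to them. Mirror and proximal methods in abstract convexity [6, 2] obtain each iterate from an auxiliary minimization problem. To our knowledge, no bound polynomial in $n$ was known for general smooth functions and an oracle that returns only a value and a generalized subgradient. The closest results in spirit are discrete: over 0/1 polytopes, optimization reduces to augmentation [19], and to separation by inequalities that are tight at a given vertex [7].

For a smooth function, the minimal norm subgradient consists of the gradient and one more real number, the least curvature of a valid cut. When that number is positive and is not explained by the local curvature, the cut touches the graph at a second point. We show that this point can be computed from nearby values of the selector. Jumping to it leads out of any local minimum that is not nearly global, with a guaranteed decrease.

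The minimal norm subgradient vanishes exactly at global minimizers, so evaluating it is in general a global problem. Our results measure the information that it carries. They do not make global optimization computationally easy.

**Contributions.** Theorem 2 gives algorithms that use polynomially many calls to the minimal norm selector, for functions with Hölder Hessian. Theorem 7 gives lower bounds in high dimension. For fixed $\alpha$, they match the deterministic number of calls up to a logarithm, and the randomized number of parallel rounds up to a constant. Theorem 9 shows that minimality is needed, and that deterministic algorithms also need the Hölder bound. Propositions 10 and 11 treat $\ell_0$-penalized problems.

**Notations and basic definitions.** Let $n\ge2$. We write $S$ and $B$ for the Euclidean unit sphere and closed unit ball of $\mathbb R^n$, and $t_+=\max(t,0)$. Matrices carry the operator norm. For $x\in S$, the orthogonal projector onto $x^\perp$ is $P_x$, and
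$$\pi_x(v)=v+\sqrt{1-\|v\|^2}\,x\in S\qquad(v\in x^\perp,\ \|v\|\le1).$$
We have $\|\pi_x(v)-x\|^2\le2\|v\|^2$. We also have $\langle x,p-x\rangle=-\|p-x\|^2/2$ for $p\in S$. The letters $c,C$ denote positive absolute constants, which may vary between statements. Constants in $O(\cdot)$ are absolute from now on.

We use two standard facts. First, a cap $\{p\in S:\|p-x\|\le\rho\}$ has normalized measure at most $\rho^{n-1}$. Second, if $u$ is uniform on the unit sphere of a $d$-dimensional subspace and $x\in B$, then [1, Lemma 2.2]
$$\mathbb P\big(|\langle u,x\rangle|>t\big)\le2e^{-dt^2/2}.\tag{1}$$

**Notions in generalized convexity.** The Capra coupling $¢(x,y)=\langle x,y\rangle/\|x\|$ is constant along primal rays, so we take $S$ as the primal set. For $h\colon S\to\mathbb R$ and $x\in S$,
$$y\in\partial_{¢}h(x)\iff h(p)\ge h(x)+\langle y,p-x\rangle,\quad\forall p\in S.\tag{2}$$
The right-hand side of the inequality, as a function of $p$, is the *cut* defined by $y$. A *selector* chooses an element of $\partial_{¢}h(x)$ for each $x$. This set is closed and convex. When it is nonempty, it has a unique element $D_h(x)$ of least norm, and $D_h$ is the *minimal norm selector*, as in [17, Equation (21)]. By (2),
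$$h(x)-\inf_Sh\le2\|D_h(x)\|.\tag{3}$$

**Outline.** Sect. 2 contains the algorithms and Sect. 3 the lower bounds. Sect. 4 deals with sparse optimization. Appendix A holds two technical proofs and a summary table.

## 2 Global minimization with the minimal norm selector

The main theorem is stated in §2.1. In §2.2, we recover the second contact point of a cut. In §2.3, we assemble the algorithms.

### 2.1 Complexity theorem for functions with Hölder Hessian

**Definition 1** *Let $L>0$. The class $\mathcal F_0(L)$ consists of the restrictions $h$ to $S$ of the functions $f\in C^2(\mathbb R^n)$ such that $\|\nabla f\|\le L$ and $\|\nabla^2f\|\le L$ on $B$. For $\alpha\in\,]0,1]$, the class $\mathcal F_\alpha(L)$ is defined by requiring in addition that*
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|^\alpha,\quad\forall x,x'\in B.$$

*Suppose that a selector is attached to each function of a class. A* call *at $x\in S$ returns $h(x)$ and the selected subgradient. A* round *is a batch of calls chosen before any of them is answered. An algorithm knows the class, computes with exact real numbers, and accesses $h$ only through calls. It* has accuracy $\varepsilon$ *if, for each $h$ in the class, it outputs $x\in S$ such that $h(x)\le\min_Sh+\varepsilon$ with probability at least $1/2$.*

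**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\alpha\in\,]0,1]$ and $0<\varepsilon\le L$, and set $\overline T=(CL/\varepsilon)^{2/\alpha}$. For every $h\in\mathcal F_\alpha(L)$, given by its minimal norm selector, a point $x\in S$ such that*
$$\|D_h(x)\|\le\varepsilon,\qquad\text{hence}\qquad h(x)\le\min_Sh+2\varepsilon,$$
*is found*

- *(a) by a deterministic algorithm, in at most $n\overline T\log(2nL/\varepsilon)$ calls;*
- *(b) almost surely by a randomized algorithm, in at most $n\overline T$ calls and $\overline T$ rounds in expectation.*

For a Lipschitz Hessian, (b) gives $O(nL^2/\varepsilon^2)$ calls. No assumption is made on the number, the location or the nondegeneracy of the local minima.

### 2.2 Recovering the second contact point of a cut

For $h\in\mathcal F_0(L)$, the gradient and the Hessian of $h$ on the sphere are
$$g(x)=P_x\nabla f(x),\qquad H(x)=P_x\big(\nabla^2f(x)-\langle\nabla f(x),x\rangle I\big)P_x.$$
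For distinct $x,p\in S$, we set
$$\lambda(x,p)=\frac{h(x)+\langle g(x),p-x\rangle-h(p)}{\|p-x\|^2/2},\qquad\Lambda(x)=\sup_{p\ne x}\lambda(x,p).\tag{4}$$

By scaling, we assume in the rest of Sect. 2 that $h\in\mathcal F_\alpha(1)$ with $\alpha>0$. The following Taylor estimates are proved in Appendix A.1.

**Lemma 3** *We have $\|g\|\le1$, $\|H\|\le2$ and $|\lambda|\le2$, and these three bounds also hold on $\mathcal F_0(1)$. There is an absolute constant $K\ge1$ such that, for $x,x'\in S$ and $d=x'-x$,*
$$\|g(x')-g(x)\|\le K\|d\|,\qquad\|H(x')-H(x)\|\le K\|d\|^\alpha,\tag{5a}$$
$$\big|h(x')-h(x)-\langle g(x),d\rangle-\tfrac12\langle H(x)d,d\rangle\big|\le K\|d\|^{2+\alpha},\tag{5b}$$
$$\|P_xg(x')-g(x)-H(x)d\|\le K\|d\|^{1+\alpha}.\tag{5c}$$

The stereographic projection of $p$ from the pole $x$, and its inverse, are given by
$$\tau(x,p)=\frac{P_xp}{1-\langle x,p\rangle}=x+\frac{2(p-x)}{\|p-x\|^2},\qquad p=x+\frac{2(\tau-x)}{\|\tau-x\|^2}.\tag{6}$$
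We have $\|\tau(x,p)\|\le2/\|p-x\|$. The inverse maps $x^\perp$ into $S$. It is 2-Lipschitz there, because $\|\tau-x\|\ge1$.

**Proposition 4** *For $h\in\mathcal F_0(L)$ and $x\in S$, we have*
$$\partial_{¢}h(x)=\{g(x)+\mu x:\mu\ge\Lambda(x)\},\qquad D_h(x)=g(x)+\Lambda(x)_+\,x.\tag{7}$$
*For $p\neq x$, the gradient on the sphere of $\lambda(\cdot,p)$ at $x$ is*
$$\nabla_x\lambda(x,p)=g(x)+\big(H(x)+\lambda(x,p)I\big)\,\tau(x,p).\tag{8}$$

**Proof.** If $y\in\partial_{¢}h(x)$, then $x$ minimizes $h-\langle y,\cdot\rangle$ on $S$, so $P_xy=g(x)$. For $y=g(x)+\mu x$, the inequality in (2) reads $\mu\ge\lambda(x,p)$. This gives (7).

Let $v\in x^\perp$. The derivative of $g$ along $v$ is $H(x)v-\langle g(x),v\rangle x$. The numerator in (4) equals $h(x)+\langle g(x),p\rangle-h(p)$, so its derivative along $v$ is
$$\langle g(x),v\rangle\big(1-\langle x,p\rangle\big)+\langle H(x)v,p\rangle.$$
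The denominator equals $1-\langle x,p\rangle$ and has derivative $-\langle v,p\rangle$. The quotient rule gives (8). □

By (7), one call reveals $g(x)$ and $\Lambda(x)_+$. By (5c), calls at the points $\pi_x(te_i)$, where $(e_i)$ is an orthonormal basis of $x^\perp$ and $t$ is small, give a symmetric approximation of $H(x)$ on $x^\perp$ to any prescribed precision. This takes $n$ calls and one round.

We want to solve (8) for $\tau$, where $p$ attains the supremum in (4). The difficulty is that several points may attain it. Finite differences of $\Lambda$ then mix their gradients, and the mixture need not correspond to a good point. The next lemma isolates one gradient. Part (a) adapts an argument of Lee, Sidford and Vempala [10] for convex functions. Part (b) follows the idea of lexicographic differentiation [14]. The proof is in Appendix A.2.

**Lemma 5** *Let $V\subset\mathbb R^d$ be a ball of positive radius centered at $0$, and let $0<\beta\le1\le M$. Let $\Phi=\max_p\varphi_p$ be a pointwise attained maximum of differentiable functions on $V$ such that*
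$$\|\nabla\varphi_p(a)\|\le M,\qquad\|\nabla\varphi_p(a)-\nabla\varphi_p(a')\|\le M\|a-a'\|^\alpha,\quad\forall a,a'\in V.$$
*One can compute $a\in V$ and $G\in\mathbb R^d$ such that $\|G-\nabla\varphi_p(a)\|\le\beta$ for every $p$ with $\varphi_p(a)=\Phi(a)$,*

- *(a) with probability at least $1/2$, from one batch of $2d$ values of $\Phi$;*
- *(b) deterministically, from $O(d\log(2dM/\beta))$ values of $\Phi$.*

We can now leave any approximate local minimizer at which the selector is not small.

**Proposition 6** *Let $0<\sigma\le1/100$ and $r=(\sigma/8K)^{1/\alpha}$. Suppose that $x\in S$ satisfies*
$$\|g(x)\|\le3\sigma r,\qquad H(x)\succeq-3\sigma I,\qquad\|D_h(x)\|>100\sigma.\tag{9}$$
*Then a point $\hat p\in S$ with $h(\hat p)\le h(x)-\sigma r^2$ can be computed deterministically in $O(n\log(n/r))$ calls. It can also be computed with probability at least $1/2$ in $O(n)$ calls and $O(1)$ rounds.*

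**Proof.** Let $\rho=\sigma r/(100K)$, and set
$$U=\{z\in S:\|z-x\|\le\rho\},\qquad\Pi=\{p\in S:\|p-x\|\ge r/2\}.$$

First, we show that contact points are far away. By (5a), every $z\in U$ satisfies $\|g(z)\|\le4\sigma r$ and $H(z)\succeq-4\sigma I$. By (5b),
$$\lambda(z,p)\le4\sigma+2Kr^\alpha\le5\sigma\qquad\text{if }z\in U\text{ and }0<\|p-z\|\le r.\tag{10}$$
On the other hand, (7) and (9) give $\Lambda(x)>99\sigma$. Hence $\Lambda(x)=\lambda(x,p_0)$ for some $p_0$ in the compact set $\Pi$.

For $z\in U$ and $p\in\Pi$, we have $\|p-z\|\ge r/4$, so (8) gives $\|\nabla_z\lambda(z,p)\|\le33/r$. Any $z\in U$ is joined to $x$ by an arc in $U$ of length at most $2\rho$. Therefore $\lambda(z,p_0)\ge98\sigma$. Points outside $\Pi$ are within distance $r$ of $z$. We conclude that
$$\Lambda(z)=\max_{p\in\Pi}\lambda(z,p)\ge98\sigma,\quad\forall z\in U.\tag{11}$$
By (10), every maximizer in (11) satisfies $\|p-z\|>r$. Since $\Lambda$ is positive on $U$, a call at $z\in U$ reveals $\Lambda(z)$.

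Second, we show that contact points are better than $x$. For $z\in U$, we have $h(z)\le h(x)+8\sigma r\rho\le h(x)+\sigma r^2$. If $p$ is a maximizer in (11), then
$$h(p)=h(z)+\langle g(z),p-z\rangle-\tfrac12\Lambda(z)\|p-z\|^2\le h(z)-45\sigma\|p-z\|^2\le h(x)-44\sigma r^2.\tag{12}$$

Third, we estimate a gradient. On $V=\{a\in x^\perp:\|a\|\le\rho/2\}$, set $\varphi_p(a)=\lambda(\pi_x(a),p)$ for $p\in\Pi$. By (6), the map $\tau(\cdot,p)$ is bounded by $8/r$ and is $O(r^{-2})$-Lipschitz on $U$. With (5a) and (8), this shows that the $\varphi_p$ satisfy the assumptions of Lemma 5 with $M=O(r^{-2})$. Their maximum is $\Lambda\circ\pi_x$.

We apply Lemma 5 with $\beta=\sigma^2r^3/6$, and suppose that it succeeds. Let $z=\pi_x(a)$, and let $p$ be a maximizer in (11). Since $\lambda(\cdot,p)=\varphi_p\circ P_x$ on $\pi_x(V)$, we have $\nabla_z\lambda(z,p)=P_z\nabla\varphi_p(a)$. Thus
$$\|P_zG-\nabla_z\lambda(z,p)\|\le\beta.$$

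Lastly, we solve (8). We compute a symmetric $\widehat H$ on $z^\perp$ within $\beta$ of $H(z)$. Then $\widehat H+\Lambda(z)I\succeq\sigma I$, and we define
$$\hat\tau=\big(\widehat H+\Lambda(z)I\big)^{-1}\big(P_zG-g(z)\big)\in z^\perp,\qquad\hat p=z+\frac{2(\hat\tau-z)}{\|\hat\tau-z\|^2}\in S.$$
With $\tau=\tau(z,p)$, Equation (8) gives
$$\big(\widehat H+\Lambda(z)I\big)(\hat\tau-\tau)=P_zG-\nabla_z\lambda(z,p)+\big(H(z)-\widehat H\big)\tau.$$
As $\|\tau\|\le2/r$, we get $\|\hat\tau-\tau\|\le3\beta/(\sigma r)$, and then $\|\hat p-p\|\le\sigma r^2$. The function $h$ is 1-Lipschitz, so (12) gives the claimed decrease. The numbers of calls follow from Lemma 5 and $\sigma\ge r$. □

### 2.3 The algorithms

We alternate the jump of Proposition 6 with a regularized trust-region step. Such steps are a standard way to reach approximate local minimizers [15, 5].

**Proof of Theorem 2.** Let $k_0\ge0$ be the least integer such that $2^{k_0}\varepsilon\ge1/2$. Starting from any $x\in S$, we run one phase for each of the values $\Delta=2^{k_0}\varepsilon,\dots,2\varepsilon,\varepsilon$. In a phase, we set $\sigma=\Delta/100$ and $r=(\sigma/8K)^{1/\alpha}$, and we repeat the following iteration.

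1. Compute a symmetric $\widehat H$ on $x^\perp$ within $\sigma/4$ of $H(x)$. Let $v$ minimize
$$q(v)=\langle g(x),v\rangle+\tfrac12\langle\widehat Hv,v\rangle+\sigma\|v\|^2$$
over $\{v\in x^\perp:\|v\|\le r/2\}$. Move to $\tilde x=\pi_x(v)$.
2. If $\|D_h(\tilde x)\|\le\Delta$, end the phase.
3. Otherwise, if $\|v\|<r/2$, apply Proposition 6 at $\tilde x$, and move to $\hat p$ if $h(\hat p)<h(\tilde x)$.

First, we analyze Step 1. We have $q(v)\le0$, $P_x(\tilde x-x)=v$ and $\|\tilde x-x\|^2\le2\|v\|^2\le r^2$. By (5b),
$$h(\tilde x)-h(x)\le q(v)-\sigma\|v\|^2+\tfrac\sigma8\|v\|^2+\tfrac\sigma4\|v\|^2\le-\tfrac\sigma2\|v\|^2.$$
So $h$ never increases, and it decreases by at least $\sigma r^2/8$ when $\|v\|=r/2$.

Second, we check (9) in Step 3. If $\|v\|<r/2$, the optimality conditions give $g(x)+\widehat Hv=-2\sigma v$ and $\widehat H\succeq-2\sigma I$. By (5a), $H(\tilde x)\succeq-3\sigma I$. By (5c), $\|P_xg(\tilde x)\|\le5\sigma r/4$. Moreover,
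$$|\langle g(\tilde x),x\rangle|=|\langle g(\tilde x),x-\tilde x\rangle|\le\|g(\tilde x)\|/2.$$
Hence $\|g(\tilde x)\|\le2\|P_xg(\tilde x)\|\le3\sigma r$. The last condition in (9) holds because Step 2 did not end the phase.

Lastly, we count. Each iteration either ends the phase or decreases $h$ by at least $\sigma r^2/8$. This is certain in the deterministic version. It has conditional probability at least $1/2$ in the randomized one.

At the start of a phase, $h(x)-\min_Sh\le4\Delta=400\sigma$. This follows from the Lipschitz bound for the first phase, and from (3) for the others. A phase therefore has at most $3200r^{-2}+1$ iterations in the deterministic version, and at most twice as many in expectation in the randomized one.

The numbers $r^{-2}=(800K/\Delta)^{2/\alpha}$ grow by a factor of at least 4 from one phase to the next. The total is thus $O\big((800K/\varepsilon)^{2/\alpha}\big)$ iterations. Proposition 6 gives the cost of each. We have $\log(n/r)=O(\alpha^{-1}\log(2n/\varepsilon))$, and any factor $O(1/\alpha)$ can be absorbed in $C^{2/\alpha}$. The last phase ends at a point where $\|D_h\|\le\varepsilon$. □

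## 3 Lower bounds

In §3.1, we prove that Theorem 2 is nearly optimal. In §3.2, we examine its assumptions. In lower bounds, the numbers of calls and rounds are worst-case numbers, and algorithms are measurable.

### 3.1 Matching bounds for the minimal norm selector

**Theorem 7** *There are absolute constants $c,C$ with the following property. Let $\alpha\in\,]0,1]$, $0<\varepsilon\le cL$, $\underline T=(cL/\varepsilon)^{2/\alpha}$ and $n\ge C\underline T^4$. Consider an algorithm with accuracy $\varepsilon$ on $\mathcal F_\alpha(L)$. Even if each call returns the whole set $\partial_{¢}h(x)$,*

- *(a) if the algorithm is deterministic, it needs at least $n\underline T$ calls;*
- *(b) if it is randomized and makes at most $\exp(n^{1/4})$ calls, it needs at least $\underline T$ rounds;*
- *(c) if it is randomized, it needs at least $n/8-1$ calls.*

As in [12, 3], we hide orthogonal directions that must be discovered one after the other. Those works rely on the oracle being local, and ours is not. We place wells of slowly decreasing depths along the directions. We then prove that the first undiscovered well screens all later ones exactly.

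Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ supported in $[1/2,2]$, with $\chi(1)=1$. Let $\psi(t)=-t^2\chi(|t|)/2$. Let $A\ge1$ bound the absolute values of $\psi$ and of its first three derivatives. Set $R=100A$ and $\theta=1/(690A^2R^4)$. For an even integer $T$ with $2\le T<n$, we define
$$r=\sqrt{\theta/T},\qquad\omega=\frac r{100AT},\qquad w_j=1-\frac j{2T},\qquad\psi_j(t)=w_jr^2\psi(t/r)\quad(1\le j\le T).$$
For orthonormal vectors $u_1,\dots,u_T$ and $m\le T$, we set
$$F_m(x)=\sum_{j=1}^m\psi_j(\langle u_j,x\rangle).$$

**Lemma 8** *Let $1\le m\le T$ and $x\in S$. If $|\langle u_j,x\rangle|\le\omega$ for all $j$ with $m\le j\le T$, then $F_T(x)=F_m(x)$ and $\partial_{¢}F_T(x)=\partial_{¢}F_m(x)$.*

**Proof.** We have $F_T\le F_m$, with equality near $x$. Hence $\partial_{¢}F_T(x)\subset\partial_{¢}F_m(x)$.

Conversely, let $y\in\partial_{¢}F_m(x)$. By (7), $y=\nabla F_m(x)+\mu x$ for some real $\mu$. We use coordinates in an orthonormal basis that extends $(u_j)$, we put $\psi_j=0$ for $j>T$, and we set
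$$\phi_j(t)=\psi_j(t)-\psi_j(x_j)-\psi_j'(x_j)(t-x_j)+\tfrac\mu2(t-x_j)^2.$$
The assumption on $y$ is
$$\sum_{j\le m}\phi_j(p_j)+\sum_{j>m}\tfrac\mu2(p_j-x_j)^2\ge0,\quad\forall p\in S.\tag{13}$$
We must prove that $\sum_{j=1}^n\phi_j(p_j)\ge0$ for all $p\in S$. If $\mu\ge A$, every $\phi_j$ is nonnegative. So we assume that $\mu\le A$. The $j$-th term of (13) is then at most $A(p_j-x_j)^2$.

First, call a pair $(j,t)$ *short* if $j\le m$, $|x_j|\le Rr$ and $|t|\le Rr$. We claim that any family $(j,t_j)_{j\in J}$ of short pairs satisfies
$$\sum_{j\in J}\phi_j(t_j)\ge-As^2,\qquad\text{where }s=\sum_{j\in J}(t_j^2-x_j^2).\tag{14}$$
Let $a=\sum_{j\notin J}x_j^2$. Since $TR^2r^2\le1/2$, both $a$ and $a-s$ are at least $1/2$. Define $p\in S$ by $p_j=t_j$ on $J$, and $p_j=x_j\sqrt{(a-s)/a}$ elsewhere. Then
$$\sum_{j\notin J}(p_j-x_j)^2=\big(\sqrt{a-s}-\sqrt a\big)^2\le s^2,$$
and (13) gives (14).

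Second, we bound $\mu$ from below. Apply (14) to the single pair $(m,t)$, where $|t|=r$ and $tx_m\ge0$. This gives
$$-\tfrac12w_mr^2+\tfrac\mu2(r-|x_m|)^2\ge-Ar^4.$$
It follows that $\mu\ge w_m-2Ar^2\ge w_m-1/(4T)$. In particular,
$$\mu\ge\tfrac14,\qquad\mu-w_j\ge\tfrac1{4T}\quad(m<j\le T).\tag{15}$$

Third, we fix $p\in S$ and split the indices into three sets:
$$J_1=\{j:m<j\le T,\ |p_j|>r/2\},\qquad J_2=\{j:(j,p_j)\text{ is short}\},$$
and the set $J_3$ of all the others. If $J_1$ is empty, the desired inequality is (13). Otherwise, $W=\sum_{J_1}p_j^2\ge r^2/4$.

For $j\in J_1$, we use $\psi(t)\ge-t^2/2$, (15) and $|x_j|\le2\omega|p_j|/r$ to get
$$\phi_j(p_j)\ge\tfrac12(\mu-w_j)p_j^2-A|p_j||x_j|\ge\frac{p_j^2}{10T}.$$

For $j\in J_3$, we have $\phi_j(p_j)\ge(p_j-x_j)^2/16$. Indeed, the terms involving $\psi_j$ vanish if $j>m$, or if both $|x_j|$ and $|p_j|$ exceed $2r$. In the remaining case, $|p_j-x_j|\ge98Ar$. These terms are then bounded in absolute value by $2Ar^2+Ar|p_j-x_j|\le(p_j-x_j)^2/16$. We set $\delta^2=\sum_{J_3}(p_j-x_j)^2$, with $\delta\ge0$.

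For $j\in J_2$, the number $s_j=p_j^2-x_j^2$ has absolute value at most $\bar s=R^2r^2$. Since $\|p\|=\|x\|$, the sum $s=\sum_{J_2}s_j$ satisfies $|s|\le W+2\delta$. Remove from $J_2$, one at a time, indices for which $s_j$ has the sign of $s$, until the remaining sum has absolute value at most $\bar s$. The running sum keeps its sign, so the removed $|s_j|$ add up to at most $|s|$. We apply (14) to the remaining set and to each removed index. This gives
$$\sum_{J_2}\phi_j(p_j)\ge-A\bar s^2-A\bar s(W+2\delta).$$

Lastly, we add the three estimates. We use $\delta^2/16-2A\bar s\delta\ge-16A^2\bar s^2$ and $\bar s\le4R^2W$, and obtain
$$\sum_{j=1}^n\phi_j(p_j)\ge\frac W{10T}-A\bar sW-17A^2\bar s^2\ge W\Big(\frac1{10T}-69A^2R^4r^2\Big)=0.\qquad\square$$

**Proof of Theorem 7.** First, we fix the parameters. On $B$, the gradient and the Hessian of $F_T$ have norm at most $A$. Its Hessians at $x$ and $x'$ differ by at most $A\min(2,\|x-x'\|/r)$. Hence
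$$h=\frac{Lr^\alpha}{2A}F_T\in\mathcal F_\alpha(L).$$
Since $4Tr^2\le1$ and $n>T$, all the terms of $F_T$ can be minimized at the same point of $S$. The minimum of each term is at most $-r^2/4$. Therefore, if $|\langle u_j,x\rangle|\le\omega$ for all $j>T/2$, then
$$h(x)-\min_Sh\ge\frac{Lr^\alpha}{2A}\cdot\frac{Tr^2}8\ge c_0LT^{-\alpha/2},\qquad c_0=\frac{\theta^{3/2}}{16A}.\tag{16}$$
We take $c=c_0/5$ and an even $T$ with $16\underline T\le T<18\underline T$. The right-hand side of (16) then exceeds $\varepsilon$.

The number $\omega^2$ is a constant multiple of $T^{-3}$. For $C$ large enough, $n\ge C\underline T^4$ therefore implies $T\le n/4$ and $n\omega^2/4\ge20n^{1/4}$. By (1), a uniform unit vector $u$ in a subspace of dimension at least $n/2$ satisfies
$$\mathbb P\big(|\langle u,x\rangle|>\omega\big)\le2\exp(-20n^{1/4}),\quad\forall x\in S.\tag{17}$$
Below, we describe answers in terms of $F_m$ and omit the fixed scaling factor.

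Second, we prove (a). Let $k=\lfloor n/4\rfloor$, and suppose that the algorithm makes at most $kT/2$ calls. We split them into periods $1,\dots,T/2$ of at most $k$ calls each. We regard the output as the only call of period $T/2+1$. Periods $T/2+2,\dots,T$ are empty.

During period $m$, only $u_1,\dots,u_{m-1}$ are fixed. We answer a call at $x$ by $F_m(x)$ and $\partial_{¢}F_m(x)$, computed with any unit vector $u_m$ orthogonal to $x,u_1,\dots,u_{m-1}$. The answer does not depend on this choice. Indeed, two choices are exchanged by an orthogonal map that fixes $x,u_1,\dots,u_{m-1}$, and by (7) the subdifferential lies in the span of these vectors.

At the end of period $m$, we fix a unit vector $u_m$ orthogonal to $u_1,\dots,u_{m-1}$ and to the points called in that period. We also require $|\langle u_m,x\rangle|\le\omega$ for all points $x$ called earlier. The orthogonality conditions leave at least $n/2$ dimensions, and there are at most $n^2$ earlier points. Such a vector therefore exists, by (17) and a union bound.

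In the end, each point of period $m$ satisfies the assumption of Lemma 8 with index $m$. All the answers are thus correct for $F_T$. By (16), the output is not an $\varepsilon$-minimizer. As $kT/2\ge n\underline T$, this proves (a).

Third, we prove (b). Suppose that there are at most $T/2$ rounds. We regard the output as a call of round $T/2+1$. Fix the random choices of the algorithm, and draw the orthonormal family $(u_j)$ uniformly.

Consider the run in which round $m$ is answered according to $F_m$. The points of round $m$ then depend only on $u_1,\dots,u_{m-1}$. Given these vectors, each $u_j$ with $j\ge m$ is uniform on the unit sphere of their orthogonal complement. By (17), the probability that some point of some round $m$ violates the assumption of Lemma 8 with index $m$ is at most
$$2T\big(e^{n^{1/4}}+1\big)e^{-20n^{1/4}}<\tfrac12.$$
Outside this event, the run coincides with the true run on $F_T$, and it fails by (16). Averaging over the random choices gives (b).

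Lastly, we prove (c). For $u\in S$, the function
$$h_u(x)=-\tfrac L6\big(\langle u,x\rangle-\tfrac12\big)_+^3\tag{18}$$
belongs to $\mathcal F_\alpha(L)$, and its minimum is $-L/48<-\varepsilon$. When $\langle u,x\rangle\le1/2$, we have $h_u(x)=0$ and $g(x)=0$, and $\Lambda(x)$ depends only on $\langle u,x\rangle$. Until a point with $\langle u,x\rangle>1/2$ is produced, the run can therefore be simulated from linear measurements of $u$. Success requires such a point.

Let $u$ be uniform on $S$, and suppose that there are $N<n$ calls. We orthonormalize the called points and the output of the simulation as they appear, completing arbitrarily if needed. This gives an adaptively chosen orthonormal family of $N+1$ vectors. By rotational invariance, the components of $u$ along it have the law of $N+1$ fixed coordinates of $u$. Their squares sum to $(N+1)/n$ in expectation. By Markov's inequality, the probability of success is at most $4(N+1)/n$. This proves (c). □

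### 3.2 Necessity of minimality and of the Hölder bound

**Theorem 9** *There is an absolute constant $c$ such that the following statements hold for $\alpha\in\,]0,1]$, for $0<\varepsilon\le cL$, and for any algorithm with accuracy $\varepsilon$ that makes at most $N$ calls.*

- *(a) On $\mathcal F_\alpha(L)$, with the bounded selector $x\mapsto g(x)+2Lx$, we have $N+1\ge\frac12(cL/\varepsilon)^{(n-1)/(2+\alpha)}$.*
- *(b) For every $\gamma\in\,]0,1]$, one can attach to each $h\in\mathcal F_\alpha(L)$ a selector of norm at most $(1+\gamma)\|D_h(\cdot)\|$, independently of the algorithm, so that $N+1\ge\frac14\exp(c\gamma^2n)$.*
- *(c) On $\mathcal F_0(L)$, with the minimal norm selector, a deterministic algorithm has $N+1\ge(cL/\varepsilon)^{(n-1)/2}$.*

All these selectors are bounded, so they satisfy the Lipschitz-like assumption of [17, Corollary 4]. Part (a) is the classical argument of [13], included for comparison.

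**Proof.** Let $b(z)=(1-\|z\|^2)_+^3$, and let $c_1$ be a small absolute constant.

First, we prove (a). Choose $\rho\le1$ with $c_1L\rho^{2+\alpha}=2\varepsilon$. For $u\in S$, the function $-2\varepsilon\,b((\cdot-u)/\rho)$ lies in $\mathcal F_\alpha(L)$. Outside the cap of radius $\rho$ around $u$, the answer is $(0,2Lx)$ and the error is $2\varepsilon$. For uniform $u$, the probability of success is thus at most $(N+1)\rho^{n-1}$.

Second, we prove (b) with the functions (18). Let $t=\langle u,x\rangle$ with $|t|\le\gamma/40$, and write $\Lambda(x)=\ell(t)$. Then
$$\ell(t)=\sup\big\{2|h_u(p)|/\|p-x\|^2:\ p\in S,\ \langle u,p\rangle>1/2\big\}>0.$$
Let $x_0$ be the normalized projection of $x$ onto $u^\perp$. We have $\|x-x_0\|\le2|t|$, and $\|p-x_0\|\ge1/2$ for all $p$ in the supremum. Hence
$$\ell(0)(1+\gamma/10)^{-2}\le\ell(t)\le\bar\ell:=\ell(0)(1-\gamma/10)^{-2}.$$
It follows that $\bar\ell\le(1+\gamma)\ell(t)$. For $h_u$, we select $\bar\ell x$ whenever $|\langle u,x\rangle|\le\gamma/40$. In all other cases, we select the minimal norm subgradient. Inside the band $|\langle u,x\rangle|\le\gamma/40$, the answers do not depend on $u$ and the error is $L/48>\varepsilon$. For uniform $u$, (1) bounds the probability of success by $2(N+1)\exp(-n\gamma^2/3200)$.

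Lastly, we prove (c). We answer each call at $x$ by $(0,2c_1Lx)$. Let $Z$ be the set of called points, together with the output. Choose $\rho\le1$ with $c_1L\rho^2=2\varepsilon$. If $(N+1)(2\rho)^{n-1}<1$, some $u\in S$ is at distance more than $2\rho$ from $Z$. Take $\delta>0$ smaller than $\rho$ and than half the distance between any two points of $Z$, and set
$$f(p)=-c_1L\Big(\rho^2\,b\big(\tfrac{p-u}\rho\big)+\sum_{z\in Z}\|p-z\|^2\,b\big(\tfrac{p-z}\delta\big)\Big).$$
The terms have disjoint supports, and their first two derivatives are bounded independently of $\rho$ and $\delta$. So $f$ defines an element of $\mathcal F_0(L)$.

At each $z\in Z$, the value and the gradient of $f$ vanish. Moreover $f(p)\ge-c_1L\|p-z\|^2$ for all $p$, and the ratio of the two sides tends to 1 as $p\to z$. Thus $\Lambda(z)=2c_1L$, and all the answers were correct. Since $f(u)=-2\varepsilon$, the algorithm fails. □

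The exponent in (c) is attained by the cutting plane method of [17]. On $\mathcal F_0(L)$, the minimal norm cut at $x$ is at least $h(p)-2L\|p-x\|^2$ at every $p$. The iterates therefore remain $\sqrt{\varepsilon/2L}$ apart until the gap falls to $\varepsilon$. This takes at most $(CL/\varepsilon)^{(n-1)/2}$ iterations.

## 4 Minimal norm selectors for sparse minimization problems

Let $\ell_0(x)$ be the number of nonzero entries of $x$. For an unknown loss $f\in\mathcal F_1(L)$ and a known penalty $0<\kappa\le L$, we consider
$$\min_{x\in S}\Psi(x),\qquad\Psi=f+\kappa\ell_0.\tag{19}$$
The function $\ell_0$ has a Capra-subgradient at every point [4, Proposition 2]. So does $\Psi$, since cuts can be added. In §4.1, we solve (19) with the selector of a smoothed objective. In §4.2, we show that the selector of $\Psi$ itself does not suffice.

### 4.1 Polynomial bound with a smoothed objective

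The method of [17] restricts the problem to the set $R_\eta$ of vectors whose nonzero entries have absolute value at least $\eta$. We keep the whole sphere and lower the objective outside $R_\eta$, using a smoothed $\ell_0$ in the spirit of [11]:
$$h_\eta(x)=f(x)+\kappa\sum_{j=1}^n\vartheta(x_j/\eta),\qquad\vartheta(t)=1-(1-t^2)_+^3.$$
We have $h_\eta\le\Psi$, with equality on $R_\eta$. Every cut of $h_\eta$ is therefore a minorant of $\Psi$.

**Proposition 10** *Let $0<\varepsilon\le L$ and $\eta=\sqrt{\kappa\varepsilon}/(2L)$. With $O\big(nL^6/(\kappa\varepsilon^5)\big)$ calls in expectation to $h_\eta$ and its minimal norm selector, one can compute a point $\bar x\in S\cap R_\eta$ and a single cut proving that $\Psi\ge\Psi(\bar x)-\varepsilon$ on all of $S$.*

**Proof.** The function $\vartheta''$ is bounded and Lipschitz, and $\vartheta'(0)=0$. Hence $h_\eta\in\mathcal F_1(L')$ with
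$$L'=L+O(\kappa\eta^{-3})=O\big(L^3\kappa^{-1/2}\varepsilon^{-3/2}\big).$$
Theorem 2(b), with tolerance $\varepsilon/4$, has the stated cost. It gives a point $x$ whose cut is at least $h_\eta(x)-\varepsilon/2$ on $S$.

We have $\vartheta(t)\ge t^2$ on $[-1,1]$. If all entries of $x$ were smaller than $\eta$ in absolute value, we would get $h_\eta(x)\ge f(x)+\kappa/\eta^2\ge f(x)+4L$. This is impossible, since $h_\eta$ is at most $f(x)+3L$ at a coordinate vector.

Let $s$ be the norm of the vector formed by the entries with $|x_j|<\eta$. We set these entries to zero and normalize, which gives $\bar x\in S\cap R_\eta$. As $\|\bar x-x\|\le\sqrt2\,s$,
$$\Psi(\bar x)\le h_\eta(x)+\sqrt2Ls-\frac{\kappa s^2}{\eta^2}\le h_\eta(x)+\frac{L^2\eta^2}{2\kappa}=h_\eta(x)+\frac\varepsilon8.$$
The cut at $x$ is thus at least $\Psi(\bar x)-\varepsilon$ on $S$. □

### 4.2 Exponential bound with the discontinuous objective

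**Proposition 11** *There is an absolute constant $c$ with the following property. Let $n$ be a power of 2, $\kappa=cL/n$ and $\varepsilon=\kappa/2$. Any algorithm that calls $\Psi$ and $D_\Psi$, and has accuracy $\varepsilon$ on (19) for all $f\in\mathcal F_1(L)$, needs at least $e^{n/50}/(4n)-1$ calls.*

For the same parameters, Proposition 10 uses $O(n^7)$ calls in expectation.

**Proof.** Products of vectors are taken entrywise. Let $\mathcal G\subset\{\pm1\}^n$ consist of the rows of the Sylvester–Hadamard matrix and their opposites. This is a group with $2n$ elements. For $i\ne j$, it contains some $w$ with $w_j=1$ and $w_i=-1$. For $\xi\in\{\pm1\}^n$ and $w\in\mathcal G$, we set
$$u_w=\frac{\xi w}{\sqrt n},\qquad f_\xi(p)=-\kappa n\sum_{w\in\mathcal G}\big(100\langle u_w,p\rangle-99\big)_+^3,\qquad\Psi_\xi=f_\xi+\kappa\ell_0.$$
The $u_w$ are the vectors of an orthonormal basis and their opposites. Hence $f_\xi\in\mathcal F_1(L)$ for $c$ small enough.

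First, we locate the minimum. The wells $\{p\in S:\langle u_w,p\rangle>0.99\}$ are disjoint. In the well of $u_w$, with $t=\langle u_w,p\rangle$, we have
$$\ell_0(p)\ge\|p\|_1^2\ge nt^2\ge n(100t-99)^3.$$
So $\Psi_\xi\ge0$ there, and $\Psi_\xi(u_w)=0$. Outside the wells, $\Psi_\xi=\kappa\ell_0\ge\kappa$.

Call $x$ *remote* if $\langle u_w,x\rangle\le1/5$ for all $w$. A remote point is not an $\varepsilon$-minimizer. It satisfies $\langle x,p\rangle\le2/5$ for every $p$ in a well. We show that the answer at a remote point does not depend on $\xi$.

Second, let $x$ be remote, with $k=\ell_0(x)\ge2$. By uniqueness, $D_{\ell_0}(x)$ is invariant under sign changes outside the support of $x$, so it vanishes there. Near $x$, the function $\ell_0$ is constant among unit vectors with the same support. Hence $D_{\ell_0}(x)=\mu x$ for some $\mu$.

We test (2) at the unit vector obtained from $x$ by deleting a nonzero entry of least absolute value and normalizing. This gives
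$$\mu\ge\big(1-\sqrt{1-1/k}\big)^{-1}\ge1.7k.$$
The cut $k-\mu(1-\langle x,p\rangle)$ is therefore negative in the wells. It follows that $\kappa\mu x\in\partial_{¢}\Psi_\xi(x)$. We also have $\partial_{¢}\Psi_\xi(x)\subset\kappa\,\partial_{¢}\ell_0(x)$, because $\Psi_\xi\le\kappa\ell_0$ with equality at $x$. Thus $D_{\Psi_\xi}(x)=\kappa D_{\ell_0}(x)$.

Third, let $x=\pm e_j$ be a signed coordinate vector. The function $\Psi_\xi$ is invariant under $\mathcal G$. So $D_{\Psi_\xi}(x)$ is fixed by every $w\in\mathcal G$ with $w_j=1$, and it is a multiple of $x$. The coefficient does not depend on $\xi$, because $\Psi_\xi(p)=\Psi_{(1,\dots,1)}(\xi p)$ and this function is even.

Lastly, let $\xi$ be uniform. By Hoeffding's inequality, a fixed point fails to be remote with probability at most $2ne^{-n/50}$. Consider the run that receives the answers found above, which is independent of $\xi$. If its $N$ called points and its output are all remote, then it is the true run, and it fails. The probability of success is thus at most $2n(N+1)e^{-n/50}$. □

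## 5 Conclusion

For functions on the sphere with Hölder Hessian, the minimal norm Capra-subgradient carries enough information for global minimization in polynomially many calls (Theorem 2). For fixed $\alpha$, small $\varepsilon/L$ and high dimension, the deterministic complexity is $n(L/\varepsilon)^{2/\alpha}$ up to a logarithm (Theorem 7). Selectors that are equally suitable for proving convergence can require exponentially many calls (Theorem 9). For $\ell_0$-penalized problems, smoothing the objective before selecting changes an exponential complexity into a polynomial one (Propositions 10 and 11).

Three questions remain open. We do not know the exact number of calls for randomized algorithms, nor the dependence on $\varepsilon$ in moderate dimension. We also do not know for which other couplings an identity such as (8) recovers the contact point.

## A Appendix

### A.1 Proof of Lemma 3

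Let $\nu(x)=\langle\nabla f(x),x\rangle$ and $E(x)=\nabla^2f(x)-\nu(x)I$. On $B$, the function $\nu$ is bounded by 1 and is 2-Lipschitz. We have $g(x)=\nabla f(x)-\nu(x)x$ and $H(x)=P_xE(x)P_x$. This gives the bounds on $g$ and $H$. It also gives (5a), since $\|d\|\le2\|d\|^\alpha$.

From $\langle x,d\rangle=-\|d\|^2/2$, we get
$$h(x')-h(x)-\langle g(x),d\rangle=f(x')-f(x)-\langle\nabla f(x),d\rangle-\tfrac12\nu(x)\|d\|^2.$$
The right-hand side is at most $\|d\|^2$ in absolute value, so $|\lambda|\le2$. It also equals $\frac12\langle E(x)d,d\rangle+O(\|d\|^{2+\alpha})$. Since $\|d-P_xd\|=\|d\|^2/2$, this gives (5b).

Finally, $P_xx'=P_xd$, so
$$P_xg(x')=P_x\nabla f(x')-\nu(x')P_xd=g(x)+P_xE(x)d+O(\|d\|^{1+\alpha}).$$
Replacing $d$ by $P_xd$ in the middle term gives (5c). □

### A.2 Proof of Lemma 5

The function $\Phi$ is $M$-Lipschitz. For a point $a$, a coordinate $i$ and a step $t>0$, consider the slopes
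$$s^+=\frac{\Phi(a+te_i)-\Phi(a)}t,\qquad s^-=\frac{\Phi(a)-\Phi(a-te_i)}t,$$
which lie in $[-M,M]$. We set $G_i=(s^++s^-)/2$. If $\varphi_p(a)=\Phi(a)$, then $\Phi\ge\varphi_p$ gives $s^--Mt^\alpha\le\partial_i\varphi_p(a)\le s^++Mt^\alpha$. Hence
$$|G_i-\partial_i\varphi_p(a)|\le\tfrac12(s^+-s^-)+Mt^\alpha.\tag{20}$$
The right-hand side is nonnegative and does not depend on $p$.

For (a), choose $l>0$ with $[-2l,2l]^d\subset V$, take $t\le l$, and draw $a$ uniformly in $[0,l]^d$. The slope $s^+$ at $a$ is the slope $s^-$ at $a+te_i$. Integrating in $a_i$ therefore gives $\mathbb E(s^+-s^-)\le2Mt/l$. The sum over $i$ of the right-hand sides of (20) has expectation at most $dM(t/l+t^\alpha)$. We choose $t$ so that this is at most $\beta/2$, and apply Markov's inequality.

For (b), let $Q$ be the least power of 2 with $Q\ge6dM/\beta$. Choose $t_1$ so that $Mt_1^\alpha\le\beta/(2d)$ and so that $(2Q+1)t_1$ is less than the radius of $V$. Set $t_{i+1}=t_i/(2Q^2)$ and $a^0=0$.

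At stage $i=1,\dots,d$, consider the slopes $s_0,\dots,s_Q$ of $\Phi$ on the $Q+1$ consecutive segments of length $t_i$ that start from $a^{i-1}$ in the direction $e_i$. We have $s_Q-s_0\le2M$. We repeatedly halve the interval of indices and keep a half with the smaller increment. After $O(\log Q)$ evaluations, we find $j$ such that $s_j-s_{j-1}\le2M/Q$. We set $a^i=a^{i-1}+jt_ie_i$.

Let $a=a^d$. Then $\|a-a^i\|\le\sum_{k>i}Qt_k\le t_i/Q$. Moving from $a^i$ to $a$ thus changes each of the slopes $s^\pm$, for coordinate $i$ and step $t_i$, by at most $2M/Q$. So $s^+-s^-\le6M/Q$ at $a$. We compute $G_i$ at $a$ with step $t_i$. By (20), its error is at most $3M/Q+Mt_1^\alpha\le\beta/d$. □

### A.3 Summary table

The exponent $\alpha>0$ is fixed. Each lower bound holds under the restrictions of the cited statement.

| Objective | Selector | Algorithms | Complexity | Statement |
|---|---|---|---|---|
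| $\mathcal F_\alpha(L)$ | minimal norm | deterministic | $n(L/\varepsilon)^{2/\alpha}$ calls, up to a logarithm | Theorems 2, 7 |
| $\mathcal F_\alpha(L)$ | minimal norm | randomized | $(L/\varepsilon)^{2/\alpha}$ rounds, up to a constant | Theorems 2, 7 |
| $\mathcal F_\alpha(L)$ | $g(x)+2Lx$ | randomized | at least $\frac12(cL/\varepsilon)^{(n-1)/(2+\alpha)}-1$ calls | Theorem 9(a) |
| $\mathcal F_\alpha(L)$ | worst within a factor $1+\gamma$ of minimal | randomized | at least $\frac14e^{c\gamma^2n}-1$ calls | Theorem 9(b) |
| $\mathcal F_0(L)$ | minimal norm | deterministic | at least $(cL/\varepsilon)^{(n-1)/2}-1$ calls | Theorem 9(c) |
| $f+\kappa\ell_0$ | minimal norm, of $h_\eta$ | randomized | $O(nL^6\kappa^{-1}\varepsilon^{-5})$ calls | Proposition 10 |
| $f+\kappa\ell_0$ | minimal norm, of $\Psi$ | randomized | at least $e^{n/50}/(4n)-1$ calls | Proposition 11 |

Table 1: Oracle complexity of global minimization on the sphere
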